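# One Rate Function Determines the OOD Accuracy of an Ensemble up to log K Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2024a) explain the out-of-distribution (OOD) gains of ensembles through a Gaussian formula for their accuracy. The formula covers two models with small noise, and its Gaussian step comes with no error bound. We show that it can rank weight space and output space ensembles in the wrong order.

We then correct it. The signal-to-noise ratio is replaced by the signed root of a one-dimensional rate function. With $K$ classes, the corrected formula is exact up to adding or removing $O(\log K)$ invariant features. The constant is universal, and the result holds for any number of models, overlap pattern, mixing weights, shift probabilities and noise level. The order $\log K$ is optimal. We also obtain the optimal additive error of the original formula, and we locate the point at which weight averaging overtakes output averaging.

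## 1 Introduction

An output space ensemble (OSE) averages the logits of several models, and a weight space ensemble (WSE) averages their parameters. Both improve accuracy under distribution shift (Wortsman et al., 2022; Ramé et al., 2022). Lin et al. (2024a) attribute this to diverse spurious features, which seldom point to the same wrong class. Their main results, Propositions 2 and 3, express the OOD accuracy of two-model ensembles as a Gaussian orthant probability $F_p$, evaluated at a signal-to-noise ratio.

**A gap in the existing formula.** The formula comes from replacing multinomial counts by Gaussians, and the cost of that step is not estimated. An additive estimate would only partly fill the gap. With many features, the error probabilities being compared are usually exponentially small, far below the error of any central limit theorem.

**A corrected formula.** We keep the Gaussian orthant function and change its argument. We measure the approximation error as a shift of the margin, so the bound stays informative however small the error probability is. The main difficulty is uniformity in $K$, since a union bound over the wrong classes can cost a shift that grows with the number of features.

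The contributions are as follows.

- We determine the OOD accuracy of any ensemble up to a margin shift of $O(\log K)$ features, and bound the additive error of the original formula (Proposition 1).
- We show that both error terms have optimal order (Proposition 2).
- We quantify the gain from diversification with many models (Proposition 3).
- We give an explicit threshold that decides between WSE and OSE. For two models it is accurate to $O(\log K)$ shared invariant features (Proposition 4).

Related work and the origins of the tools are discussed in Appendix A.

## 2 Understanding the Gaussian Formula via a Two-model Example

In the setting of Lin et al., each feature casts a weighted vote for a class. An invariant feature always votes correctly, while a spurious feature votes at random with probability $p$. A feature used by one model has weight 1. A feature used by both has weight 2 in OSE and weight 4 in WSE.

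**Example 1.** Let $K=3$ and $p=0.9$, and let the noise tend to zero. Each model uses $9n$ invariant and $10n$ spurious features. The models share $5n$ invariant and $3n$ spurious features.

| | Invariant weight | Spurious weight | Squared argument of $F_p$ |
|---|---|---|---|
| OSE | $18n$ | $20n$ | $20^2n/26\approx15.38n$ |
| WSE | $28n$ | $26n$ | $30.6^2n/62\approx15.10n$ |

The Gaussian formula prefers OSE for every $n$. However, WSE never errs, because its invariant weight exceeds its spurious weight. OSE errs whenever all spurious features choose the same wrong class. Two moments are therefore not enough to rank ensembles, and we will use the full moment generating function.

## 3 Analysis on Ensembles of Many Models

### 3.1 Theoretical Settings

**Notation.** There are $K\ge2$ classes. Put $m=K-1$ and $L=\log K$. The variables $Z_0,Z_1,\dots$ are independent standard normals, with density $\varphi$ and tail $Q(t)=\mathbb P(Z_0>t)$. The letters $c,C$ and the notation $O(\cdot)$ stand for universal constants that may change between lines. A factor $e^{O(t)}$ lies between $e^{-Ct}$ and $e^{Ct}$.

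**Definition 1 (Data generation).** The label $y$ is uniform on the classes. Features are indexed by a finite set $\mathcal V\cup\mathcal S$. Put $p_j=0$ for invariant features $j\in\mathcal V$, and let $p_j\in(0,1]$ for spurious features $j\in\mathcal S$. Given $y$, the columns of the input $\mathbf x$ are generated independently as
$$\mathbf x_j\sim\mathcal N(\boldsymbol\mu_j(\xi_j),\sigma^2\mathbf I).$$
In distribution, $\xi_j=y$. Out of distribution, $\xi_j=y$ with probability $1-p_j$, and otherwise $\xi_j$ is uniform on all $K$ classes.

For a common $p_j=p$ on $\mathcal S$, this is the model of Lin et al. averaged over their random shift matrices, as in their definition of OOD accuracy.

**Assumption 1 (Orthogonal features).** The vectors $\boldsymbol\mu_j(k)$ are orthonormal.

**Definition 2 (Individual models).** Model $i\le M$ has a mask $\Phi_i\in\{0,1\}^{\mathcal V\cup\mathcal S}$ and a scale $\alpha_i>0$. Its logits are $f_i(\mathbf x)=\mathbf w_i^\top\mathbf x\Phi_i$, where
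$$\mathbf w_i(k)=\alpha_i\sum_j\Phi_i(j)\boldsymbol\mu_j(k).$$

Up to scale, this classifier minimizes the in-distribution cross-entropy. The formulas of Lin et al. correspond to $\alpha_i=1$.

**Definition 3 (Ensembles).** For a probability vector $\pi$, let
$$f_{\rm ose}=\sum_i\pi_if_i,\qquad f_{\rm wse}(\mathbf x)=\Big(\sum_i\pi_i\mathbf w_i\Big)^{\!\top}\mathbf x\Big(\sum_i\pi_i\Phi_i\Big).$$

In both cases the $k$th logit is $\sum_{j,j'}\Gamma_{jj'}\boldsymbol\mu_j(k)^\top\mathbf x_{j'}$, with
$$\Gamma_{\rm ose}=\sum_i\pi_i\alpha_i\Phi_i\Phi_i^\top,\qquad \Gamma_{\rm wse}=\Big(\sum_i\pi_i\alpha_i\Phi_i\Big)\Big(\sum_i\pi_i\Phi_i\Big)^{\!\top}.$$
We write $\mathcal A_{\rm ood}(f)$ for the probability that the true class has the largest logit. We allow $\sigma=0$, with ties broken uniformly.

Put $a_j=\Gamma_{jj}$, $\tau=\sigma\|\Gamma\|_F$ and $a_*=\max_{j\in\mathcal S}a_j$. We assume that some spurious feature is used, so $a_*>0$. Define
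$$\gamma=\sum_ja_j(1-p_j),\qquad \lambda=\tau^2+\frac1K\sum_ja_j^2p_j,\qquad v=2\lambda+\sum_ja_j^2p_j(1-p_j).$$
The margin over one wrong class has mean $\gamma$ and variance $v$. With $\kappa=\sqrt{\lambda/v}\le1/\sqrt2$, let
$$F_\kappa(z)=\mathbb P\Big(\sqrt{1-\kappa^2}\,Z_0+\kappa\max_{1\le k\le m}Z_k\le z\Big).$$
For two equally weighted models with $\alpha_i=1$, a common $p$ and $\sigma=0$, the formulas of Lin et al. are exactly $F_\kappa(\gamma/\sqrt v)$.

**Definition 4 (Signed root).** Let
$$\psi_p(t)=\log\Big[1+\Big(1-p+\frac pK\Big)(e^{-t}-1)+\frac pK(e^t-1)\Big],$$
$$\Lambda(\theta)=\gamma\theta+\tau^2\theta^2+\sum_j\psi_{p_j}(a_j\theta),\qquad r(x)=\operatorname{sgn}(x)\sqrt{2\sup_{\theta\in\mathbb R}\{\theta x-\Lambda(\theta)\}}.$$
The function $r$ is nondecreasing, with values in $[-\infty,\infty]$.

### 3.2 Theoretical Results

**Proposition 1 (General results for OSE and WSE).** There is a universal constant $C$ such that, under Assumption 1, every model $f$ in Definitions 2–3 satisfies
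$$F_\kappa\big(r(\gamma-Ca_*\log K)\big)\ \le\ \mathcal A_{\rm ood}(f)\ \le\ F_\kappa\big(r(\gamma+Ca_*\log K)\big).\tag{1}$$
Moreover,
$$\big|\mathcal A_{\rm ood}(f)-F_\kappa(\gamma/\sqrt v)\big|\le\frac{Ca_*\log K}{\sqrt v}.\tag{2}$$

**Remark.** At $\sigma=0$, adding an invariant feature of weight $a_*$ raises $\gamma$ by $a_*$ and leaves $r$ and $\kappa$ unchanged. This is the sense in which (1) is exact up to $O(\log K)$ features. We do not compute the numerical value of $C$.

**Intuition of the proof** (full proof in Appendix B.1). We split the wrong classes along a binary tree and couple each split with a Gaussian. The errors along a branch are summed with geometric weights, so all logits are coupled to within $O(\log K)$. We do this separately for two halves of the features, which lets each half smooth the coupling error of the other. An exponential tilt carries the comparison into the tail. There we show that the ratio of the error probability to its union bound is close to the same ratio for Gaussians.

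**Proposition 2 (Optimality).** Fix $\epsilon>0$. Consider one model with $\alpha_1=1$, $p=1$ and $\sigma=0$. Let it use $n_s=\lceil KL^2/\epsilon^2\rceil$ spurious features and $n_v=\lceil\sqrt{2Ln_s/K}\rceil$ invariant features. As $K\to\infty$, we have $L/\sqrt v\to\epsilon/\sqrt2$ and
$$\limsup\mathcal A_{\rm ood}\le Q(\epsilon/4),\qquad \liminf F_\kappa\big(r(\gamma-L/5)\big)\ge Q(\epsilon/5),\qquad F_\kappa(\gamma/\sqrt v)\to\tfrac12.$$
Hence the order in (2) is optimal. For large $K$, (1) fails with $C=1/5$, even if $F_\kappa$ is replaced by any other nondecreasing function depending on $K$ and $\kappa$.

In the rest of this section we take $\alpha_i=1$, $\pi_i=1/M$, a common $p$ and $\sigma=0$. Then $\kappa$ is the same for every model, and we write $F=F_\kappa$. Let $n_j$ be the number of models that use feature $j$, and put $D=\max_{j\in\mathcal S}n_j$.

**Proposition 3 (Diversification with many models).** Suppose every individual model uses $n_v$ invariant and $n_s\ge1$ spurious features. Let $\gamma_1$ and $r_1$ refer to one such model, and put $\nu=M/D$. If $\gamma_1\ge CL/\nu$, then
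$$\mathcal A_{\rm ood}(f_{\rm ose})\ge F\big(\sqrt\nu\;r_1(\gamma_1-CL/\nu)\big).$$
If $n_j\in\{0,D\}$ for all $j\in\mathcal S$, then also $\mathcal A_{\rm ood}(f_{\rm ose})\le F\big(\sqrt\nu\;r_1(\gamma_1+CL/\nu)\big)$.

Lin et al. found a factor $\sqrt2$ for two disjoint models within their Gaussian approximation. Proposition 3 gives the factor $\sqrt{M/D}$ for the true accuracy, with arbitrary overlaps.

### 3.3 When the Weight Space Ensemble Wins

Up to scale, feature $j$ has weight $n_j$ in OSE and $n_j^2$ in WSE. For $e=1,2$, put
$$b_e=\sum_{j\in\mathcal V}n_j^e,\qquad A_e=\sum_{j\in\mathcal S}n_j^e,\qquad \Psi_e(\theta)=\sum_{j\in\mathcal S}\psi_p(n_j^e\theta).$$
If $b_1>A_1$, then OSE never errs.

**Proposition 4 (Threshold between WSE and OSE).** Suppose $b_1<A_1$, and define
$$I=\sup_\theta\{\theta b_1-\Psi_1(\theta)\},\qquad b^*=\inf_{\theta>0}\frac{I+\Psi_2(\theta)}{\theta}.$$

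- If $b_2\ge b^*+CD^2L$, then $\mathcal A_{\rm ood}(f_{\rm wse})\ge\mathcal A_{\rm ood}(f_{\rm ose})$.
- If $b_2\le b^*-CD^2L$, then $\mathcal A_{\rm ood}(f_{\rm wse})\le\mathcal A_{\rm ood}(f_{\rm ose})$.

For two models that share $n_{vo}$ invariant features, $b_2=b_1+2n_{vo}$, and $b^*$ does not depend on $n_{vo}$. The ranking is therefore decided by comparing $n_{vo}$ with $(b^*-b_1)/2$, outside a window of width $O(\log K)$. This width does not grow with the models.

## References

- Chernozhukov, Chetverikov and Koike (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. arXiv:2012.09513.
- Cordero-Encinar and Duncan (2025). Certified self-consistency. arXiv:2510.17472.
- Fan, Grama and Liu (2012). Sharp large deviation probabilities for sums of independent bounded random variables. arXiv:1206.2501.
- Komlós, Major and Tusnády (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.
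- Kuchibhotla, Mukherjee and Banerjee (2021). High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli* 27.
- Li and Yu (2014). Error rate bounds and iterative weighted majority voting for crowdsourcing. arXiv:1411.4086.
- Lin, Tan, Hao, Wong, Dong, Zhang, Yang and Zhang (2024a). Spurious feature diversification improves out-of-distribution generalization. ICLR. arXiv:2309.17230.
- Lin et al. (2024b). Mitigating the alignment tax of RLHF. arXiv:2309.06256.
- Lugannani and Rice (1980). Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.* 12.
- Mallows (1968). An inequality involving multinomial probabilities. *Biometrika* 55.
- Ramé et al. (2022). Diverse weight averaging for out-of-distribution generalization. NeurIPS.
- Rio (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* 98.
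- Talagrand (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31.
- *The optimal rate in the high-dimensional central limit theorem for rectangles* (2026). arXiv:2612.19649.
- Wortsman et al. (2022). Robust fine-tuning of zero-shot models. CVPR.
- Zubkov and Serov (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57.

## A Related Works

### A.1 A Review of Existing Results

**Ensembles and voting.** The data model, its reduction to a vote, and the squaring of multiplicities under weight averaging are due to Lin et al. (2024a). Lin et al. (2024b) reuse the function $F_p$ to study alignment. Li and Yu (2014) prove exponential bounds for weighted votes. Cordero-Encinar and Duncan (2025) give upper bounds for i.i.d. plurality votes, together with asymptotics for a fixed answer distribution.

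**Gaussian approximation.** For rectangles in dimension $d$ and nondegenerate covariance, Chernozhukov et al. (2023) prove additive bounds with a factor $(\log d)^{3/2}$, which they show is necessary in general. For $n$ uniform votes over $K$ classes, their bound (5.1) is of order $(\log K)^2/K+\sqrt{K\log^3K/n}\,\log n$. The optimal general rate is pursued further in arXiv:2612.19649. Kuchibhotla et al. (2021) give relative bounds in a moderate deviation range.

### A.2 Our Difference with Existing Works

**Results.** For $n$ uniform votes, (2) gives $\sqrt{K\log^2K/n}$ for the event of a correct prediction. This is below the barrier for general rectangles. Inequality (1) is two-sided and has no restriction on the range of deviations. For $K=2$ it concerns a single sum, and our contribution is the multiclass statement with the optimal dependence on $K$. We retain the orthogonality, independent shifts and population classifiers of Lin et al.

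**Tools.** The signed root comes from saddlepoint theory (Lugannani and Rice, 1980). The form of (1) is modelled on the binomial inequalities of Zubkov and Serov (2013). Lemma 1 uses the tilting method of Talagrand (1995) and Fan et al. (2012), and its part (c) is a Tusnády-type inequality. Lemma 3 adapts the dyadic construction of Komlós et al. (1975), in the Haar form of Rio (1994). Using one part of a sum to smooth another is also a classical device.

## B Proofs

The auxiliary lemmas are stated and proved in Appendix B.5.

### B.1 Proof of Proposition 1

**Step 1: Reduction to a vote.** Rescale the logits so that $a_*=1$. It suffices to treat $\tau>0$. Indeed, as $\tau\downarrow0$, the accuracy and $\kappa$ converge to their values at $\tau=0$. So does each $r(x)$, because $\Lambda$ decreases pointwise to its limit.

Call the true class $0$ and the others $1,\dots,m$. By orthonormality, the $k$th logit is $\sum_ja_j\mathbf 1\{\xi_j=k\}+\tau g_k$, with independent standard normals $g_k$. Write $\xi_j=B_j\eta_j$, where $B_j$ is Bernoulli with mean $q_j=p_jm/K$ and $\eta_j$ is independent and uniform on $\{1,\dots,m\}$. With $\bar g=m^{-1}\sum_{k\ge1}g_k$, put
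$$X=\Big(1+\frac1m\Big)\sum_{j\in\mathcal S}a_j(B_j-q_j)+\tau(\bar g-g_0),$$
$$Y_k=\sum_{j\in\mathcal S}a_jB_j\Big(\mathbf 1\{\eta_j=k\}-\frac1m\Big)+\tau(g_k-\bar g).$$
Logit $k$ minus logit $0$ equals $X+Y_k-\gamma$.

We call any pair $(X,Y)$ of this form, with arbitrary $a_j,q_j\in[0,1]$, a *vote system*. In a vote system, $X$ and $Y$ are uncorrelated and
$$\operatorname{Cov}Y=\lambda(\mathbf I-\mathbf 1\mathbf 1^\top/m),\qquad \lambda=\tau^2+\frac1m\sum_ja_j^2q_j.$$
We set $v=\operatorname{Var}X+\operatorname{Var}Y_1$. For our system these agree with the earlier $\lambda$ and $v$. In addition, $\operatorname{Var}X\ge v/2$, and $X+Y_1$ has cumulant generating function $\Lambda$.

Define the nonincreasing functions
$$\mathcal E(x)=\mathbb P\big(X+\max_kY_k>x\big),\qquad \mathcal G(x)=1-F_\kappa(r(x)).$$
Then (1) says that $\mathcal G(\gamma+CL)\le\mathcal E(\gamma)\le\mathcal G(\gamma-CL)$.

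**Step 2: The additive bound.** If $v<8$, then (2) is trivial. Otherwise, Lemma 3 bounds its left side by
$$\sum_{i=1}^2\mathbb P\big(|G_0+\max_{k\ge1}G_k-\gamma|\le\Delta_i\big)\le\frac C{\sqrt v}\sum_{i=1}^2\mathbb E\Delta_i\le\frac{CL}{\sqrt v}.$$

**Step 3: Intermediate margins.** Suppose $C_1\sqrt{Lv}\le\gamma\le c_1v$, where $C_1$ is large and $c_1<1$ is small. The implied constants in this step do not depend on $C_1$ or $c_1$. Note that $v\ge\gamma\ge C_1^2L/c_1$.

Let $\mathbb P_\theta$ have density proportional to $e^{\theta X}$. This tilt multiplies each $q_j$ by a factor in $[1,e^{2\theta}]$ and shifts the Gaussian part of $X$. Hence $(X-\mathbb E_\theta X,Y)$ is again a vote system. By Lemma 1(a) applied to $X$,
$$\lambda_\theta=\lambda e^{O(\theta)},\qquad v_\theta=ve^{O(\theta)},\qquad \mathbb E_\theta X+\theta\operatorname{Var}_\theta Y_1=\theta ve^{O(\theta)}.$$
By continuity we can choose $\theta\asymp\gamma/v$ so that the last expression equals $\gamma$. For small $c_1$, the tilted system satisfies the hypothesis of Lemma 3. Put
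$$z=\theta\sqrt{v_\theta}=r(\gamma)e^{O(\theta)},\qquad \kappa'=\sqrt{\lambda_\theta/v_\theta}=\kappa e^{O(\theta)},\qquad s=\kappa'z.$$
Then $z^2\ge2L$ and $\kappa'\le\sqrt3/2$.

Let $N=\#\{k:X+Y_k>\gamma\}$. For $h$ as in Lemma 4, put
$$H_h(t)=\mathbb E\,h\big(\#\{k\ge1:\sqrt{1-\kappa'^2}Z_0+\kappa'Z_k>t\}\big).$$
Apply Lemma 4 to the tilted system at $t=\theta\operatorname{Var}_\theta Y_1$. There $\Omega(t)$ is a multiple of $\mathbb Eh(N)$, by a factor independent of $h$. A Gaussian change of measure gives
$$\widetilde\Omega(t+w)=e^{\theta^2\operatorname{Var}_\theta X/2}\,H_h(z+w/\sqrt{v_\theta}).$$
Hence, for some $\zeta>0$ independent of $h$,
$$e^{-\theta u}H_h(z+\ell)-\delta\ \le\ \zeta\,\mathbb Eh(N)\ \le\ e^{\theta u}H_h(z-\ell)+\delta,\tag{3}$$
where $\ell=u/\sqrt{v_\theta}$ and $\delta\le CK^3v^{-1/2}e^{s^2-cu-z^2/2}$.

Since $e^{-z^2/2}\le CzQ(z)$, we can take $u=C(L+s^2)$ so that
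$$\delta\le\theta e^{-L-s^2}Q(z).$$
Also $z\ell=\theta u$, and $\ell\le C\theta z$ because $u\le Cz^2$.

With $R$ as in Lemma 2, we claim that
$$\frac{\mathbb P(N\ge1)}{\mathbb EN}=R(z,\kappa')\,e^{O(\theta L)}.\tag{4}$$
Use $h_1(n)=\mathbf 1\{n\ge1\}$, $h_2(n)=n$ and $h_3=h_2-h_1$. The corresponding functions are $H_1=mQR$, $H_2=mQ$ and $H_3=H_2-H_1$.

We have $Q(z\pm\ell)=Q(z)e^{O(\theta u)}$. By Lemma 2(a), the same estimate holds for $H_1$. For small $\theta$, the term $\delta$ is at most $\theta$ times the main terms in (3), for both $h_1$ and $h_2$. Thus
$$\zeta\,\mathbb Eh_i(N)=H_i(z)e^{O(\theta u)},\qquad i=1,2.\tag{5}$$
This proves (4) when $s^2\le16L$.

When $s^2>16L$, put $\varepsilon=e^{-s^2/16}\le1/2$. Lemma 2(b) gives $0\le-H_3'\le-\varepsilon H_2'$ on $[z/\sqrt2,\infty)$. Consequently,
$$H_3(z)\le\varepsilon H_2(z),\qquad |H_3(z\pm\ell)-H_3(z)|\le\varepsilon\,(e^{C\theta s^2}-1)H_2(z).$$
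Insert these bounds into (3) for $h_3$, and divide by (5) for $h_2$. For small $\theta$ we obtain
$$\Big|\frac{\mathbb Eh_3(N)}{\mathbb EN}-\frac{H_3(z)}{H_2(z)}\Big|\le C\theta s^2e^{C\theta s^2-s^2/16}\le C\theta.$$
The left side equals $|\mathbb P(N\ge1)/\mathbb EN-R(z,\kappa')|$, and $R(z,\kappa')\ge1-\varepsilon\ge1/2$. So (4) holds in this case too.

Lemma 1(b) gives $\mathbb EN=mQ(r(\gamma))e^{O(\theta)}$. Lemma 2(a) gives $R(z,\kappa')=R(r(\gamma),\kappa)e^{O(\theta L)}$. Together with (4), these yield
$$\mathcal E(\gamma)=\mathcal G(\gamma)\,e^{O(L\gamma/v)}.\tag{6}$$
On $[\gamma/2,2\gamma]$ we have $r\ge C_1\sqrt L/4$. Moreover, $r(x)r'(x)$ is the solution of $\Lambda'(\cdot)=x$. For large $C_1$, Lemmas 1(a) and 2(a) therefore give
$$(\log\mathcal G)'\le r'\,(-r+CL/r)\le-rr'/2\le-\gamma/(8v).$$
A shift by $CL$ thus absorbs the factor in (6). It stays inside this interval because $\gamma\ge C_1^2L/c_1$. This proves (1) in the present range, and we now fix $C_1$ and $c_1$.

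**Step 4: Small margins.** Suppose $\gamma\le C_1\sqrt{Lv}$ and $v\ge C_2^2L$, where $C_2$ is large. Lemma 4 with $\theta=0$, $h=h_1$ and $u=C_2L$ gives
$$F_\kappa\Big(\frac{\gamma-u}{\sqrt v}\Big)-\delta\le\mathcal A_{\rm ood}\le F_\kappa\Big(\frac{\gamma+u}{\sqrt v}\Big)+\delta,\qquad \delta=\frac{CK^{3-cC_2}}{\sqrt v}.$$
Put $z_\pm=(\gamma\pm2u)/\sqrt v$. Since $u\le\sqrt{Lv}$, we have $|z_\pm|\le(C_1+2)\sqrt L$. By Lemma 2(c), $F_\kappa'\ge K^{-C}$ on $[z_-,z_+]$, with $C$ independent of $C_2$.

For large $C_2$, a second shift by $u$ therefore absorbs $\delta$, and $F_\kappa(z_-)\le\mathcal A_{\rm ood}\le F_\kappa(z_+)$. Lemma 1(a) gives $r(\gamma-CL)\le z_-$ and $z_+\le r(\gamma+CL)$. This proves (1) in this range.

**Step 5: The remaining cases.** Now $\gamma>c_1v$ or $v<C_2^2L$. In either case,
$$c_1v\le\gamma+C_2^2L.\tag{7}$$
If $x\ge c_1v/2$, the solution of $\Lambda'(\theta)=x$ exists because $\tau>0$. By Lemma 1(a), it is at least a universal $\theta_1>0$. For every $t$,
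$$\mathbb P(X+Y_1>t)\le\mathcal E(t)\le m\,\mathbb P(X+Y_1>t),\qquad Q(r(t))\le\mathcal G(t)\le mQ(r(t)).$$
Lemma 1(d) with $u=C'+L/\theta_1$ then gives
$$\mathcal E(x+u)\le\mathcal G(x),\qquad \mathcal G(x+u)\le\mathcal E(x-C')\qquad(x\ge c_1v/2).$$
Taking $x=\gamma+C'+C_2^2L$ proves $\mathcal G(\gamma+CL)\le\mathcal E(\gamma)$. If $\gamma-u\ge c_1v/2$, taking $x=\gamma-u$ proves the other inequality.

Otherwise, (7) forces $\gamma,v\le CL$. The accuracy is always at least $1/K$. It equals $1/K$ when every vote is uniform, and moving votes to the true class can only raise it. By Lemma 1(a), $r(\gamma-CL)\le-\sqrt{2L}$ for large $C$. Hence
$$F_\kappa(r(\gamma-CL))\le Q(\sqrt{2L})\le1/K\le\mathcal A_{\rm ood}.\qquad\square$$

### B.2 Proof of Proposition 2

In this proof, implied constants may depend on $\epsilon$. We have $\gamma=n_v$, $\lambda=n_s/K$, $v=2\lambda$, $\kappa^2=1/2$ and $L/\sqrt\lambda\to\epsilon$.

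**The two formulas.** Since $\max_{1\le k\le m}Z_k-\sqrt{2L}\to0$ in probability, for each fixed $t$ we have
$$F_\kappa\big((\gamma-tL)/\sqrt v+o(1)\big)\to Q(t\epsilon).$$
The case $t=0$ is the third claim.

Next, $\Lambda(\theta)\le v(\cosh\theta-1)$. Taking $x=\gamma-L/5$ and $\theta=x/v$ gives
$$r(x)^2\ge x^2/v-O(x^4/v^3)=x^2/v-O(1).$$
As $x/\sqrt v\to\infty$, it follows that $r(x)\ge x/\sqrt v-o(1)$. This proves the second claim.

**The true accuracy.** Let $N_0,\dots,N_m$ be the spurious vote counts, and now put $x=\sqrt{2\lambda L}+L/4$. The rate function of the binomial variable $N_1$ at $\lambda+x$ is
$$\begin{aligned}J&=(\lambda+x)\log(1+x/\lambda)-x+O(x^2/n_s)\\&=\frac{x^2}{2\lambda}-\frac{x^3}{6\lambda^2}+O(1)=L-\Big(\frac\epsilon{12}+o(1)\Big)\sqrt{2L}.\end{aligned}$$
Lemma 1(b) gives $m\,\mathbb P(N_1>\lambda+x)\ge cme^{-J}/\sqrt L\to\infty$.

Multinomial counts satisfy $\mathbb P(N_k\le t_k\text{ for all }k)\le\prod_k\mathbb P(N_k\le t_k)$ (Mallows, 1968). So $\max_{k\ge1}N_k>\lambda+x$ with probability tending to one. On this event, a correct prediction requires $N_0-\lambda\ge L/4-1$. By the central limit theorem, this has limiting probability $Q(\epsilon/4)$, which proves the first claim.

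**Other functions.** Suppose a nondecreasing $\widetilde F$ satisfies (1) for all single models with $p=1$, $\sigma=0$ and a given $K$. Fix $z>0$, and let $n_s\to\infty$ with $n_v/\sqrt v\to z$. Both arguments in (1) tend to $z$ by Lemma 1(a), and the accuracy tends to $F_\kappa(z)$ by (2). Thus $\widetilde F(z-)\le F_\kappa(z)\le\widetilde F(z+)$. Since $F_\kappa$ is continuous, $\widetilde F=F_\kappa$ on $(0,\infty)$, and the same counterexample applies. $\square$

### B.3 Proof of Proposition 3

Scale OSE so that $a_j=n_j/D$. Then $a_*=1$ and $\gamma=\nu\gamma_1$. Convexity and $\psi_p(0)=0$ give $\psi_p(a\theta)\le a\psi_p(\theta)$ for $a\in[0,1]$. Hence $\Lambda\le\nu\Lambda_1$, where $\Lambda_1$ belongs to one model. It follows that $r(\nu x)\ge\sqrt\nu\,r_1(x)$ for $x\ge0$.

If every spurious weight is 0 or 1, then $\Lambda=\nu\Lambda_1$, and equality holds for all real $x$. Both claims now follow from (1). $\square$

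### B.4 Proof of Proposition 4

Use the weights $n_j^e$, where $e=1$ is OSE and $e=2$ is WSE. Let $\tilde r_e(b)$ be the signed root of ensemble $e$ at $b+(1-p)A_e$. Then $\tilde r_e^2/2$ is the Legendre transform $\Psi_e^*$. By (1), the accuracy of ensemble $e$ lies between the two values $F(\tilde r_e(b_e\pm CD^eL))$.

The map $\Psi_e'$ is an increasing bijection from $\mathbb R$ onto $(-A_e,A_e)$, and
$$\Psi_e^*(\Psi_e'(\theta))=\sum_{j\in\mathcal S}\iota(n_j^e\theta),\qquad \iota(t)=t\psi_p'(t)-\psi_p(t).$$
On each half-line, $\iota$ increases strictly with $|t|$. We also have $n_j^2/D\le n_j\le n_j^2$ on $\mathcal S$. So each $\theta_1$ has a unique $\theta_2$ between $\theta_1/D$ and $\theta_1$ such that $\sum\iota(n_j^2\theta_2)=\sum\iota(n_j\theta_1)$.

Define $\chi(\Psi_1'(\theta_1))=\Psi_2'(\theta_2)$. This is an increasing bijection from $(-A_1,A_1)$ onto $(-A_2,A_2)$, and $\tilde r_2\circ\chi=\tilde r_1$. Differentiating $\Psi_2^*\circ\chi=\Psi_1^*$ gives $\chi'=\theta_1/\theta_2\in[1,D]$ whenever $\theta_1\ne0$.

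Extend $\chi$ continuously to $\mathbb R$ with slope 1 outside the interval. The identity $\tilde r_2\circ\chi=\tilde r_1$ persists, because $\Psi_e^*$ is continuous on $[-A_e,A_e]$ and infinite outside it.

Since $b_1\ge0\ge\Psi_1'(0)$, the $\theta_2$ corresponding to $b_1$ is nonnegative. We have $I\ge\theta\chi(b_1)-\Psi_2(\theta)$ for all $\theta$, with equality at $\theta_2$. Hence $\chi(b_1)=b^*$, where we let $\theta\downarrow0$ if $\theta_2=0$.

As $\chi$ is $D$-Lipschitz, the OSE accuracy lies between the two values $F(\tilde r_2(b^*\pm CD^2L))$. The WSE accuracy lies between the two values $F(\tilde r_2(b_2\pm CD^2L))$. Doubling $C$ gives both claims. $\square$

### B.5 Auxiliary Lemmas

**Lemma 1 (One-dimensional estimates).** Let $S$ be a finite sum of independent centered variables, each Gaussian or confined to an interval of length 2. Let $v>0$, $\Lambda$ and $r$ be its variance, cumulant generating function and signed root.

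(a) If $\theta>0$ and $x=\Lambda'(\theta)$, then $\Lambda''(\theta)/v$, $x/(\theta v)$ and $r(x)^2/(\theta^2v)$ lie in $[e^{-2\theta},e^{2\theta}]$. For every real $z$,
$$r(\sqrt vz-Cz^2)\le z\le r(\sqrt vz+Cz^2).$$

(b) If $v\ge C$ and $0\le x\le cv$, then $\mathbb P(S>x)$ and $\mathbb P(S\ge x)$ both equal $Q(r(x))\,e^{O(x/v+v^{-1/2})}$.

(c) There is a standard normal $Z$, which is a function of $S$ and an independent uniform variable, such that $|S-\sqrt vZ|\le C(1+Z^2)$.

(d) For each $\theta_1>0$ there is $C'$ such that, whenever $\theta\ge\theta_1$, $x=\Lambda'(\theta)$ and $u\ge0$,
$$\mathbb P(S>x+u)\le e^{(C'-u)\theta}Q(r(x)),\qquad Q(r(x+u))\le e^{(C'-u)\theta}\,\mathbb P(S>x-C').$$

*Proof.* (a) The bounded ranges give $|\Lambda'''|\le2\Lambda''$. The first claims follow from
$$x=\int_0^\theta\Lambda''(t)\,dt,\qquad r(x)^2=2\int_0^\theta t\Lambda''(t)\,dt.$$
In particular, $r(x)=(x/\sqrt v)e^{O(x/v)}$ for $0\le x\le cv$.

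The bound $\Lambda(\theta)\le v(e^{2\theta}-1-2\theta)/4$ gives Bernstein's estimate $r(x)^2\ge x^2/(v+x)$ for $x\ge0$. So $r(\sqrt vz+z^2)\ge z$ for $z\ge0$. The other inequality is trivial when $\sqrt vz-Cz^2\le0$. Otherwise $z/\sqrt v<1/C$, and
$$r(\sqrt vz-Cz^2)\le z(1-Cz/\sqrt v)\,e^{O(z/\sqrt v)}\le z.$$
For negative $z$, apply these bounds to $-S$.

(b) Tilt by $e^{\theta S}$, where $\Lambda'(\theta)=x$. Put $\varsigma^2=\Lambda''(\theta)$ and $r=r(x)$. For any event $E$,
$$\mathbb P(E)=e^{-r^2/2}\,\mathbb E_\theta[e^{-\theta(S-x)};E].\tag{8}$$
By the Berry–Esseen theorem, the tilted law of $(S-x)/\varsigma$ is within $C/\varsigma$ of the standard normal in Kolmogorov distance. Gaussian summands cause no difficulty, since they can be split into arbitrarily small pieces.

Let $\Theta(t)=e^{t^2/2}Q(t)$, which is of order $1/(1+t)$ for $t\ge0$. The function $e^{-\theta w}\mathbf 1\{w>0\}$ has total variation at most 2, so both probabilities equal
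$$e^{-r^2/2}\big(\Theta(\theta\varsigma)+O(1/\varsigma)\big).$$
Now $\Theta$ decreases, $t\Theta(t)$ increases, and $r=\theta\varsigma e^{O(\theta)}$. Hence $\Theta(\theta\varsigma)=\Theta(r)e^{O(\theta)}$. The total relative error is $O(\theta+(1+r)/\varsigma)=O(x/v+v^{-1/2})$.

(c) Apply (b) to $\pm S$, and use $-(\log Q)'(t)\ge c(1+|t|)$ for $t\ge-1$. For $v\ge C$ and $|x|\le cv$, this gives
$$\mathbb P(S>x)=Q\Big(\frac{x+O(1+x^2/v)}{\sqrt v}\Big).$$
Hence there are $C_0$ and $c'$ such that
$$\mathbb P\big(S>\sqrt vz+C_0(1+z^2)\big)\le Q(z)\tag{9}$$
whenever $1+z^2\le c'v$.

For the other $z$ we have $v\le(1+z^2)/c'$. After enlarging $C_0$, Bernstein's inequality bounds the left side of (9) by $e^{-2(1+z^2)}\le Q(z)$. So (9) holds for all $z$, for both $S$ and $-S$. The quantile coupling of $S$ with a standard normal therefore satisfies (c).

(d) Under the tilt, Berry–Esseen shows that every unit interval has probability at most $C/(1+\varsigma)$. For a large universal $C_0$, we also have
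$$\mathbb P_\theta(|S-x|<C_0)\ge c/(1+\varsigma).$$
This follows from Chebyshev's inequality if $\varsigma\le C_0/2$, and from Berry–Esseen otherwise. By (8),
$$\mathbb P(S>x+u)\le\frac{Ce^{-r^2/2-\theta u}}{(1-e^{-\theta})(1+\varsigma)},\qquad \mathbb P(S>x-C_0)\ge\frac{ce^{-r^2/2-C_0\theta}}{1+\varsigma}.$$
The integral formula for $r^2$ gives $\theta e^{-\theta}\le r/\varsigma\le\theta e^\theta$. For $\theta\ge\theta_1$, the quantity $e^{-r^2/2}/(1+\varsigma)$ is therefore within a factor $e^{C'\theta}$ of $Q(r)$.

Finally, convexity gives $r(x+u)^2\ge r^2+2\theta u$. Since $\Theta$ decreases, $Q(r(x+u))\le e^{-\theta u}Q(r)$. Both claims follow after enlarging $C'$. $\square$

**Lemma 2 (Gaussian estimates).** Let $0<\kappa\le\sqrt3/2$, and put
$$R(z,\kappa)=\frac{1-F_\kappa(z)}{mQ(z)}\in[1/m,1].$$

(a) For $z>0$, $\ |z\,\partial_z\log R|+|\kappa\,\partial_\kappa\log R|\le CL$.

(b) For $z>0$, $\ 0\le m\varphi(z)-F_\kappa'(z)\le m\varphi(z)\,Ke^{-\kappa^2z^2/4}$.

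(c) For all real $z$, $\ F_\kappa'(z)\ge e^{-C(L+z^2)}$.

*Proof.* Put $\rho=1-\kappa^2\ge1/4$ and $W_k=\sqrt\rho Z_0+\kappa Z_k$. Parts (a) and (b) are trivial for $m=1$.

(a) By symmetry, $R=\mathbb P(Z_1>Z^*\mid W_1>z)$, where $Z^*=\max_{2\le k\le m}Z_k$. Represent the conditioned $W_1$ as $W=Q^{-1}(UQ(z))$, with $U$ uniform. Then $W\ge z$, and $0\le\partial_zW\le1$ because $\varphi/Q$ increases.

Given $W_1=w$, the variable $Z_1$ is $\mathcal N(\kappa w,\rho)$. Hence
$$R=\mathbb E\,Q(-\Xi),\qquad \Xi=(\kappa W-Z^*)/\sqrt\rho.$$
Differentiation gives
$$|z\,\partial_zR|+|\kappa\,\partial_\kappa R|\le C\,\mathbb E\big[\varphi(\Xi)(|\Xi|+|Z^*|)\big].$$
On the event $|\Xi|,|Z^*|\le4\sqrt L$, use $\varphi(t)\le C(1+|t|)Q(-t)$. The contribution of this event is at most $CLR$.

The event $|Z^*|>4\sqrt L$ contributes at most $C/K$, by a union bound. On the remaining event, the integrand is at most $2|\Xi|\varphi(\Xi)\le C/K$. Since $R\ge1/K$, part (a) follows.

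(b) We have $F_\kappa'(z)=m\varphi(z)\,\mathbb P(\max_{k\ge2}W_k\le z\mid W_1=z)$. Moreover,
$$\mathbb P(W_2>z\mid W_1=z)=Q\big(\kappa z/\sqrt{1+\rho}\big)\le e^{-\kappa^2z^2/4}.$$
A union bound proves (b).

(c) Write $F_\kappa'(z)=\rho^{-1/2}\,\mathbb E\,\varphi\big((z-\kappa\max_{k\ge1}Z_k)/\sqrt\rho\big)$. Restrict the expectation to $|\max_{k\ge1}Z_k|\le C\sqrt L$, an event of probability at least $1/2$. $\square$

**Lemma 3 (Coupling).** Consider a vote system with $\operatorname{Var}X\ge v/4\ge2$. It can be coupled with a centered Gaussian vector $(G_0,G)$ of the same covariance, and with variables $\Delta_1,\Delta_2\ge0$, so that:

1. $|X-G_0|+\|Y-G\|_\infty\le\Delta:=\max(\Delta_1,\Delta_2)$.
2. $\mathbb Ee^{c\Delta_i}\le CK$ for $i=1,2$.
3. For each $i$, the conditional density of $G_0$ given $(\Delta_i,G)$ is at most $C/\sqrt v$.

*Proof.* Each feature contributes at most 1 to $\operatorname{Var}X$. Divide the features into two groups whose contributions differ by at most 1. We couple the noiseless systems $(X^i,Y^i)$ of the two groups independently.

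Fix a group. Lemma 1(c) couples $X^i$ with a Gaussian $G_0^i$ of the same variance. The difference has sub-exponential norm at most $C$.

Build a binary tree on $\{1,\dots,m\}$. Each set $T$ with at least two elements is split into $T'$ and $T''$, whose sizes differ by at most one. Put $\omega_T=|T'|/|T|\in[1/3,2/3]$. Let $J_T$ be the set of features in the group with $B_j=1$ and $\eta_j\in T$. Define
$$S_T=\sum_{j\in J_T}a_j\big(\mathbf 1\{\eta_j\in T'\}-\omega_T\big),\qquad U_T=\sum_{j\in J_T}a_j^2,\qquad \beta_T=\frac{\mathbf 1_{T'}}{|T'|}-\frac{\mathbf 1_{T''}}{|T''|}.$$
Telescoping the average vote weight along the path from the root to leaf $k$ gives
$$Y_k^i=\sum_T\beta_T(k)S_T,\qquad \sum_T|\beta_T(k)|\le\sum_{n\ge0}(2/3)^n=3.$$

First reveal the $B_j$ and $G_0^i$. Then reveal the splits one node at a time, starting at the root. Given the past, $S_T$ is a sum of independent centered bounded variables, with variance $\omega_T(1-\omega_T)U_T$.

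Apply Lemma 1(c) conditionally, with a fresh uniform variable at each node. If $U_T=0$, draw a fresh normal instead. This produces a standard normal $Z_T$ independent of the past. Put
$$G^i_k=\sum_T\beta_T(k)\sqrt{\omega_T(1-\omega_T)\,\mathbb EU_T}\;Z_T.$$
The vector $G^i$ is Gaussian and independent of $G_0^i$. It has the covariance of $Y^i$, because the $S_T$ are martingale differences.

The coupling error at node $T$ is at most
$$C(1+Z_T^2)+|Z_T|\,\big|\sqrt{U_T}-\sqrt{\mathbb EU_T}\big|.$$
The variable $U_T$ is a sum of independent $[0,1]$-valued variables. Chernoff's bounds therefore give $\mathbb P(|\sqrt{U_T}-\sqrt{\mathbb EU_T}|>t)\le2e^{-t^2}$. So each node error has sub-exponential norm at most $C$. By the triangle inequality, the same holds for each $Y_k^i-G_k^i$. Hence
$$\Delta_i=2\big(|X^i-G_0^i|+\|Y^i-G^i\|_\infty\big)$$
satisfies claim 2.

Obtain $(G_0,G)$ by adding the two groups and the original Gaussian noise. Then claim 1 holds. The summand $G_0^{3-i}+\tau(\bar g-g_0)$ of $G_0$ is Gaussian and independent of $(\Delta_i,G,G_0^i)$. Its variance is at least $(\operatorname{Var}X-1)/2\ge v/16$, which proves claim 3. $\square$

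**Lemma 4 (Comparison).** In the setting of Lemma 3, let $h:\{0,\dots,m\}\to[0,m]$ be nondecreasing with $h(0)=0$. Put
$$\Omega(t)=\mathbb E\big[e^{-\theta X}h(\#\{k:X+Y_k>t\})\big].$$
Define $\widetilde\Omega$ in the same way from $(G_0,G)$. For $0\le\theta\le c$, $u\ge0$ and all real $t$,
$$e^{-\theta u}\widetilde\Omega(t+u)-\delta\le\Omega(t)\le e^{\theta u}\widetilde\Omega(t-u)+\delta,\qquad \delta=\frac{CK^3}{\sqrt v}\,e^{\theta^2\lambda-\theta t-cu}.$$

*Proof.* Let $V(t)$ and $\widetilde V(t)$ be the two integrands. The interval
$$\big[e^{-\theta u}\widetilde V(t+u),\ e^{\theta u}\widetilde V(t-u)\big]$$
always contains $\widetilde V(t)$. It also contains $V(t)$ when $\Delta\le u$. It therefore suffices to bound $\mathbb E[|V(t)-\widetilde V(t)|;\Delta>u]$.

With $w_k=G_0+G_k-t$, we have
$$|V(t)-\widetilde V(t)|\le m\sum_{k=1}^me^{\theta(G_k-t)}e^{-\theta w_k}\Big[(e^{\theta\Delta}-1)\mathbf 1\{w_k>-\Delta\}+\mathbf 1\{|w_k|\le\Delta\}\Big].$$
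Since $\Delta$ equals one of the $\Delta_i$, we may replace it by $\Delta_i$ and sum over $i$.

Condition on $(\Delta_i,G)$ and integrate over $w_k$, whose density is at most $C/\sqrt v$. The Lebesgue integral of $e^{-\theta w_k}$ times the bracket is at most $3\Delta_ie^{2\theta\Delta_i}$. The required expectation is thus at most
$$\frac{Cm}{\sqrt v}\sum_{i,k}\mathbb E\big[e^{\theta(G_k-t)}\Delta_ie^{2\theta\Delta_i};\Delta_i>u\big].$$
We have $\mathbb Ee^{2\theta G_k}\le e^{2\theta^2\lambda}$. For small $\theta$, Lemma 3 also gives $\mathbb E[\Delta_i^2e^{4\theta\Delta_i};\Delta_i>u]\le CKe^{-cu}$. The Cauchy–Schwarz inequality completes the proof. $\square$
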